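# A SHORT PROOF OF COVERAGE FOR CONFORMALIZED SURVIVAL ANALYSIS UNDER GENERAL RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the finite-sample coverage theorem of Davidov, Feldman, Shamai, Kimmel and Romano (2025) for lower predictive bounds built from general right-censored data. The argument rests on two elementary facts: nested events are nonnegatively correlated, and the exponential function lies below its chords. No concentration inequality or lemma from the conformal literature is invoked. One lemma yields both the main theorem, for accurate weights, and its companion, for accurate quantiles. The error terms are also smaller than the published ones. The cost of estimating the weights is halved, and the sampling error grows only as the square root of the weight bound.

## 1 INTRODUCTION

Survival analysis seeks to predict an event time $T\ge 0$ from covariates $X$ when observation may stop early, at a censoring time $C$. Let the triplets $(X_i,T_i,C_i)$ be independent copies of $(X,T,C)$. Under **general right censoring**, the dataset $\mathcal D$ records only $X_i$, the time $\tilde T_i=\min(T_i,C_i)$, and the indicator $e_i=\mathbb I\{T_i<C_i\}$. We work under the usual condition on the censoring mechanism.

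**Assumption 1.1** (Conditionally independent censoring)**.** $C\perp T\mid X$.

### 1.1 THE NEED FOR A SHORTER PROOF OF VALIDITY

A lower predictive bound (LPB) is a function $\hat L$, computed from $\mathcal D$, such that $T\ge \hat L(X)$ for most new subjects. Davidov et al. (2025) constructed two LPBs for this setting, by `focused` and `fused` calibration. Their main result, Theorem 3.1, says that with probability at least $1-\delta$ the coverage $\mathbb P(T\ge \hat L(X)\mid\mathcal D)$ is at least $1-\alpha$ minus an explicit error. This error is small when the calibration set is large and certain weights are estimated well. Their Theorem 3.2 treats well-estimated quantiles instead. Together the two results express double robustness.

The published proof bounds an exponential moment in three rounds. The first conditions on the covariates and event indicators, the second conditions on the covariates alone, and the third is taken from a proof of Gui et al. (2024). The result for accurate quantiles requires another such calculation.

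### 1.2 OUR CONTRIBUTIONS

We prove both theorems from one tail bound, Lemma A.1. Its proof handles censoring in one line, for both calibration methods at once. It then replaces the three rounds by a single pointwise inequality. The complete proof of the main theorem is Appendices A.1 and A.2, and the companion theorem takes one further paragraph.

## 2 BACKGROUND AND RELATED WORK

### 2.1 FOCUSED AND FUSED CALIBRATION

Split $\mathcal D$ into a training set $\mathcal D_{\rm tr}$ and a calibration set indexed by $i=1,\dots,n$. For each $\tau\in[0,1]$, the training set supplies a quantile estimate $\hat q_\tau(x)$, a weight $\hat w_\tau(x)\ge0$, and a rule $\hat s_\tau(x)\in\{0,1\}$. *Throughout, we condition on $\mathcal D_{\rm tr}$*, so these functions are fixed. A statement that holds with conditional probability at least $1-\delta$ also holds with that probability over all of $\mathcal D$.

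A subject is selected when $\zeta_\tau:=\max\{\hat s_\tau(X),e\}$ equals one. The weight $\hat w_\tau$ estimates $w_\tau(x)=1/\mathbb P(\zeta_\tau=1\mid X=x)$. The `fused` method computes

$$
\hat\alpha(\tau)=\frac{\sum_{i=1}^n \hat w_\tau(X_i)\,\zeta_{\tau,i}\,\mathbb I\{\tilde T_i<\hat q_\tau(X_i)\}}{\sum_{i=1}^n \hat w_\tau(X_i)\,\zeta_{\tau,i}},
\qquad
A=\{\tau\in[0,1]:\ \hat\alpha(\tau')\le\alpha\ \text{ for all }\tau'\le\tau\},
$$

and returns $\hat L=\hat q_{\hat\tau}$, where $\hat\tau=\sup A$. The `focused` method is the case $\hat s_\tau\equiv0$. These are Algorithms 3 and 2 of Davidov et al. (2025), with $\tau$ ranging over all of $[0,1]$ as in their analysis.

Those algorithms leave two degenerate cases unspecified. We allow any convention for $0/0$, and we return the trivial bound $\hat L=0$ when $A$ is empty (see Appendix B).

### 2.2 EARLIER PROOF TECHNIQUES

Our outline is to reduce to a deterministic level $\tau$, clear the denominator of $\hat\alpha(\tau)$, and bound an exponential moment. This outline is due to Gui et al. (2024), who treat type-I censoring, and Davidov et al. (2025) follow it. The reduction is the fixed-sequence reasoning also used by Bates et al. (2021). Davidov et al. (2026) adapt the framework to known weights and an unnormalized estimator. Other procedures for right-censored data are analyzed asymptotically (Sesia & Svetnik, 2025) or by uniform deviation bounds (Wang et al., 2026; Mao, 2026).

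The closest short argument is that of Pournaderi (2026), which builds on Vovk (2012) and Duchi (2025). For conformal prediction under covariate shift, it keeps the weights inside the summands and applies Hoeffding's or Bernstein's inequality once. That work also obtains square-root dependence on the weight bound and allows estimated weights. Our summands have the same form. Its results do not cover the present setting, since selection by $e$ is not a covariate shift and $\hat\alpha$ need not be monotone. Our argument handles both features, and it needs no centering, variance calculation, or quoted tail inequality.

The individual ingredients are known. Inequality (1) below is the simplest case of Chebyshev's association inequality. It replaces the calculations in Lemmas B.1 and D.1 of Davidov et al. (2025), who identified this positive correlation. Inequality (2) is the convexity device of Hoeffding (1963), in the two-piece form used for boosting by Collins et al. (2002). Charging half the $L^1$ error for estimated weights follows Lei & Candès (2021).

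## 3 PROPOSED ANALYSIS

### 3.1 ONE TAIL BOUND FOR BOTH GUARANTEES

Let $\hat\gamma_\tau$ be an almost sure upper bound on $\hat w_\tau(X)$, and write

$$
\pi_\tau=\mathbb E\!\left[\frac{\hat w_\tau(X)}{w_\tau(X)}\right],\qquad
\rho_\tau(x)=\frac{\hat w_\tau(x)}{\pi_\tau w_\tau(x)},\qquad
\kappa_\tau=\frac{\hat\gamma_\tau}{\pi_\tau},\qquad
p_\tau(x)=\mathbb P(T<\hat q_\tau(x)\mid X=x).
$$

As in the original statement, which divides by it, $\pi_\tau$ is positive. Note that $\rho_\tau\ge0$ and $\mathbb E\rho_\tau(X)=1$. Thus $\mathbb E[\rho_\tau(X)p_\tau(X)]$ is a weighted average of the conditional miscoverage.

Lemma A.1 shows that $\hat\alpha(\tau)\le\alpha$ is exponentially unlikely when this average exceeds $\alpha$. Double robustness comes from the two ways of controlling a weighted average: either $\rho_\tau$ is nearly one, or $p_\tau$ is nearly constant.

### 3.2 THEORETICAL GUARANTEES

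We number the theorems as in Davidov et al. (2025).

**Theorem 3.1** (Coverage with accurate weights)**.** *Let $\alpha,\delta\in(0,1)$ and let Assumption 1.1 hold. Suppose that $\hat q_\tau(x)$ is non-decreasing and continuous in $\tau$, and that for each $\tau$ there is a constant $\hat\gamma_\tau>0$ with $\hat w_\tau(X)\le\hat\gamma_\tau$ almost surely. Then, for either method, with probability at least $1-\delta$,*

$$
\mathbb P\big(T\ge\hat L(X)\mid\mathcal D\big)\ge1-\alpha-\Delta,
\qquad
\Delta:=\sup_{\tau\in[0,1]}\left(\frac12\,\mathbb E|\rho_\tau(X)-1|+\sqrt{\frac{2\kappa_\tau}{n}\ln\frac1\delta}\right).
$$

The proof is in Appendix A.2. In our notation, the published error term is

$$
\Delta_w=\sup_{\tau\in[0,1]}\left(\mathbb E|\rho_\tau(X)-1|+\sqrt{\frac{1+\kappa_\tau^2+\max(1,\kappa_\tau^2-1)^2}{0.4\,n}\ln\frac1\delta}\right).
$$

Since $2\kappa\le1+\kappa^2$, we have $\Delta\le\Delta_w$. The published theorem therefore follows at full strength.

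For the second guarantee, let $q_\beta(x)$ be the true $\beta$-quantile of $T\mid X=x$, and put

$$
F(\tau)=\mathbb P(T<\hat q_\tau(X)),\qquad \tau(\beta)=\sup\{\tau\in[0,1]:F(\tau)\le\beta\}.
$$

Davidov et al. (2025) obtain their weights as reciprocals of fitted probabilities, so that $\hat w_\tau\ge1$. We state this explicitly, because their second theorem is false for weights of arbitrary scale (Appendix B).

**Theorem 3.2** (Coverage with accurate quantiles)**.** *In the setting of Theorem 3.1, let $\hat w_\tau\ge1$, and let $T\mid X$ have a density bounded by $B$. Suppose there are $r>0$ and $\gamma,\hat\gamma,\psi\ge0$ such that:*

*(a) almost surely, $w_\xi(X)\le\gamma$ and $\hat w_\xi(X)\le\hat\gamma$ for all $\xi\in[\tau(\alpha),\tau(\alpha+r)+\psi]$;*

*(b) $\max(B,1)\,\mathcal E+\eta_0\le r$, where*

$$
\mathcal E=\sup_{\beta\in[\alpha,\alpha+r]}\ \sup_x\,|\hat q_{\tau(\beta)}(x)-q_\beta(x)|,
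\qquad
\eta_0=\hat\gamma\gamma\sqrt{\frac{\ln(1/\delta)}{0.4\,n}}.
$$

*Then, for either method, with probability at least $1-\delta$, for $P_X$-almost all $x$,*

$$
\mathbb P\big(T\ge\hat L(X)\mid\mathcal D,X=x\big)\ge1-\alpha-2B\mathcal E-\eta_1,
\qquad
\eta_1:=\sqrt{\frac{2\hat\gamma\gamma}{n}\ln\frac1\delta}.
$$

The proof is in Appendix A.3. Since $\hat\gamma\gamma\ge1$, we have $\eta_1\le\eta_0$. This gives the published guarantee, whose error term is $\Delta_q=2B\mathcal E+\eta_0$.

## 4 DISCUSSION

Two choices make the proof short. Conditioning on the possibly unobserved time $C$ turns selection and miscoverage into nested events. Bounding the exponential by a piecewise linear function then leaves only first moments to compute.

The first choice also avoids a faulty step. The published proof of Theorem 3.1 uses an inequality conditional on $(X,e)$ that can fail for the `fused` rule (Appendix B). Our proof shows that the theorem is nevertheless correct.

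The nesting is the only property of the selection rule that we use. It also holds for the type-I rule $\zeta_\tau=\mathbb I\{C\ge\hat q_\tau(X)\}$, since that event is either certain or impossible given $(X,C)$. The same proof therefore gives Theorem 3 of Gui et al. (2024), again with the smaller error $\Delta$.

## A PROOFS OF THE COVERAGE GUARANTEES

### A.1 CALIBRATION LEMMA

**Lemma A.1.** *Fix $\tau\in[0,1]$ and $\eta>0$. Under Assumption 1.1, if $\mathbb E[\rho_\tau(X)p_\tau(X)]\ge\alpha+\eta$, then*

$$
\mathbb P\big(\hat\alpha(\tau)\le\alpha\big)\le\exp\!\left(-\frac{n\eta^2}{2\kappa_\tau}\right).
$$

*Proof.* Drop the subscript $\tau$, and define

$$
V=\hat w(X)\,\zeta/\hat\gamma,\qquad Z=V\big(\mathbb I\{T<\hat q(X)\}-\alpha\big).
$$

Then $|Z|\le V\le1$ almost surely. Also $\mathbb E[V\mid X]=\rho(X)/\kappa$, so $\mathbb EV=1/\kappa$. Let $Z_i$ be the value of $Z$ for calibration subject $i$. Because $\tilde T_i\le T_i$, the event $\hat\alpha(\tau)\le\alpha$ implies $\sum_iZ_i\le0$. This remains true when the denominator of $\hat\alpha(\tau)$ vanishes, as then every $Z_i=0$.

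Given $(X,C)$, the event $\{\zeta=1\}$ is either $\{T<C\}$ or certain. Hence it contains, or is contained in, the event $\{T<\hat q(X)\}$. The latter has conditional probability $p(X)$ by Assumption 1.1, so

$$
\mathbb P\big(\zeta=1,\ T<\hat q(X)\mid X,C\big)=\min\big\{\mathbb P(\zeta=1\mid X,C),\,p(X)\big\}\ge\mathbb P(\zeta=1\mid X,C)\,p(X).
\tag{1}
$$

Multiplying by $\hat w(X)/\hat\gamma$, taking expectations and subtracting $\alpha\,\mathbb EV$ gives

$$
\mathbb EZ\ \ge\ \mathbb E\big[V(p(X)-\alpha)\big]\ =\ \frac{\mathbb E[\rho(X)p(X)]-\alpha}{\kappa}\ \ge\ \frac\eta\kappa .
$$

Choose $t>0$ with $\sinh t=\eta$, so that $\cosh t=\sqrt{1+\eta^2}\le1+\eta^2/2$. For $|z|\le1$,

$$
\exp(-tz)\ \le\ 1-z\sinh t+|z|(\cosh t-1)\ \le\ 1-\eta z+\tfrac12\eta^2|z|.
\tag{2}
$$

The first inequality holds by convexity: its two sides agree at $z=-1,0,1$, and its right side is affine between consecutive points. Therefore

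$$
\mathbb E\exp(-tZ)\le1-\eta\,\mathbb EZ+\tfrac12\eta^2\,\mathbb EV\le1-\frac{\eta^2}{2\kappa}.
$$

By Markov's inequality and independence,

$$
\mathbb P\Big(\sum_iZ_i\le0\Big)\le\big(\mathbb E\exp(-tZ)\big)^n\le\exp\!\left(-\frac{n\eta^2}{2\kappa}\right).\qquad\square
$$

### A.2 CALIBRATION WITH ACCURATE WEIGHTS

*Proof of Theorem 3.1.* Call a level $\tau$ *bad* if its miscoverage $F(\tau)=\mathbb Ep_\tau(X)$ exceeds $\alpha+\Delta$. If no level is bad, there is nothing to prove. Since $0\le p_\tau\le1$ and $\mathbb E\rho_\tau=1$,

$$
F(\tau)-\mathbb E[\rho_\tau p_\tau]=\mathbb E[(1-\rho_\tau)p_\tau]\le\mathbb E(1-\rho_\tau)_+=\tfrac12\mathbb E|\rho_\tau-1|.
$$

So Lemma A.1 applies to every bad $\tau$ with $\eta=\sqrt{2\kappa_\tau\ln(1/\delta)/n}$, and gives $\mathbb P(\hat\alpha(\tau)\le\alpha)\le\delta$.

Fix bad levels $\tau_1\ge\tau_2\ge\cdots$ tending to the infimum of the bad levels, all equal to that infimum if it is itself bad. Suppose the claimed coverage fails. Then $A$ is nonempty and $\hat\tau=\sup A$ is bad. The function $F$ is left-continuous, because $\{T<\hat q_\sigma(X)\}$ increases to $\{T<\hat q_\tau(X)\}$ as $\sigma\uparrow\tau$. Hence $A$ contains a bad level. By the definition of $A$, it follows that $\hat\alpha(\tau_k)\le\alpha$ for all large $k$. By Fatou's lemma, this event has probability at most

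$$
\liminf_{k\to\infty}\mathbb P\big(\hat\alpha(\tau_k)\le\alpha\big)\le\delta.\qquad\square
$$

### A.3 CALIBRATION WITH ACCURATE QUANTILES

*Proof of Theorem 3.2.* Put $\beta=\alpha+B\mathcal E+\eta_1$. We may assume $\beta<1$, since otherwise the claim is trivial. Condition (b) and $\eta_1\le\eta_0$ give $\beta\in[\alpha,\alpha+r]$, so (a) applies at $\lambda=\tau(\beta)$. In particular $\pi_\lambda\ge1/\gamma$, and taking $\hat\gamma_\lambda=\hat\gamma$ gives $\kappa_\lambda\le\hat\gamma\gamma$. The distribution function of $T\mid X=x$ is $B$-Lipschitz and equals $\beta$ at $q_\beta(x)$. Thus $|p_\lambda(x)-\beta|\le B\mathcal E$, that is,

$$
\alpha+\eta_1\ \le\ p_\lambda(x)\ \le\ \alpha+2B\mathcal E+\eta_1\qquad\text{for almost all }x.
$$

By the left inequality and Lemma A.1, $\hat\alpha(\lambda)\le\alpha$ has probability at most $\delta$. Outside that event $A\subseteq[0,\lambda)$, so either $\hat L=0$ or $\hat L\le\hat q_\lambda$. The right inequality then bounds the conditional miscoverage. $\square$

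## B FURTHER DETAILS ON THE STATEMENTS AND THE EARLIER PROOF

The following examples are not used in the proofs. In each, $X$ is constant and $T$ is uniform on $[0,1]$.

**An empty set $A$.** Take $C=2$, $\hat w_\tau\equiv1$ and $\hat q_\tau\equiv2$. Every candidate bound has coverage zero and $A$ is empty, while $\Delta_w\to0$ as $n\to\infty$. So the original theorem requires a trivial output in this case, or a condition such as $\hat q_0=0$. Under that condition, our convention agrees with setting $\sup\emptyset=0$. Gui et al. (2024) similarly set $\hat q_0=-\infty$.

**The scale of the weights in Theorem 3.2.** Take $C=2$, $\hat q_\tau=\tau$, $\hat w_\tau\equiv c$, $n=1$, $\alpha=1/2$, $r=1/4$ and $\delta=1/10$. Then $B=\gamma=1$, $\hat\gamma=c$ and $\mathcal E=0$. For small $c>0$, conditions (a) and (b) hold and $\Delta_q\le1/4$. However, $\hat L=T_1$, so the coverage $1-T_1$ falls below $1/2-\Delta_q$ with probability at least $1/4>\delta$. Some normalization is therefore necessary. Theorem 3.1 is invariant under rescaling and needs none.

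**Conditioning on the event indicator.** Appendix D.2 of Davidov et al. (2025) uses

$$
\mathbb E\Big[\zeta_\tau\big(p_\tau(X)-\mathbb I\{\tilde T<\hat q_\tau(X)\}\big)\,\Big|\,X,e\Big]\le0 .
$$

Take $C=1/2$, $\hat q_\tau=1/4$ and $\hat s_\tau=1$. On $\{e=0\}$ we have $\tilde T=1/2$, so the left side equals $1/4$. The inequality does hold after averaging over $e$, by (1) and $\tilde T\le T$. Lemma A.1 needs only an unconditional mean, so this difficulty does not arise.
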